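# Exactly Fair Generalized Linear Models without Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized linear model (GLM) has equalized expected outcomes if its mean prediction, given the true outcome, is the same in every group. Constant models always have this property. In this paper we ask how many predictors guarantee, for every population, an exactly fair GLM whose coefficients stay bounded and away from degeneracy. With $r$ parity constraints, counting parameters suggests $r+1$. For scalar outcomes we prove that this is correct if the inverse link has a center of symmetry, and that otherwise no number of predictors suffices. For the multinomial logit model with at least five groups, it is correct **if and only if the number of classes is a prime power**. With eleven or more groups, six classes need more predictors than seven. The main step is a converse theorem: in an explicit range of dimensions, a set of models contains a fair one for every population only when the symmetry among class labels forces it to.

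## 1. Introduction

Group fairness is often imposed during training, through a constraint or a penalty. For GLMs, Do et al. (2022) proposed the criterion of *equalized expected outcomes*, which covers continuous, binary, count and multiclass responses, together with a convex penalty that controls it. They observed that the criterion is always feasible, because the zero coefficient vector satisfies it. Their estimator approaches this same solution. When the penalty matrix is positive definite, the fitted slopes tend to zero as the penalty weight grows.

This leaves open whether the shrinkage comes from the penalty or from the criterion. With $K$ groups and a set $\mathcal Y$ of outcome values, the criterion consists of $r=|\mathcal Y|(K-1)$ equalities between mean predictions. In linear regression these are linear equations, so $r+1$ predictors always allow a fair coefficient vector of any prescribed length. For other GLMs the equations are nonlinear and may have no such solution.

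We study the least number $p^*$ of predictors for which exact fairness is always attainable without shrinkage (Definition 3.2). Table 1 summarizes the results. Our contributions are:

- Determining $p^*$ for every strictly increasing analytic inverse link on $\mathbb R$;
- Proving that $p^*$ is finite for every number $m$ of classes, and that for $K\ge5$ it equals $r+1$ exactly when $m$ is a prime power;
- Characterizing, in a range of dimensions, all compact sets of non-degenerate multinomial models that contain a fair model for every population.

All proofs are in Appendix A.

**Table 1.** Predictors needed for exact fairness without shrinkage. Here $q$ is the largest prime power dividing $m$.

| Outcome type | Link | $p^*$ |
|---|---|---|
| Continuous | identity | $r+1$ |
| Binary | logit, probit | $r+1$ |
| Binary | complementary log-log | $\infty$ |
| Count | log | $\infty$ |
| Multiclass, $m=3,4,5,7,8,9,11,\dots$ | logit | $r+1$ |
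| Multiclass, $m=6,10,12,14,15,\dots$ | logit | between $\frac{m-1}{m-2}(r-3)$ and $\frac mq r+1$ |

## 2. Related Work

We consider models that do not take the sensitive attribute as an input. We group earlier work by the kind of result it provides.

For the existence of fair predictors, the closest question is that of Chzhen and Schreuder (2020). They construct non-constant predictors satisfying demographic parity, and give a Gaussian population in which no non-constant affine predictor satisfies it. Tang and Zhang (2022) study when equalized odds (Hardt et al., 2016) is attainable. Both criteria equate entire distributions, whereas the criterion of Do et al. equates finitely many means. The multiclass methods of Denis et al. (2021) and Alghamdi et al. (2022) post-process a fitted model and need not return a GLM.

For positive results, the natural source is the theory of mass partitions. Akopyan and Karasev (2013) give a ham sandwich theorem for signed measures. Karasev et al. (2014) equipartition several measures by the regions where each of $m$ affine functions is largest, for $m$ a prime power. They and Soberón (2012) reach other values of $m$ by subdividing the pieces separately. Our upper bounds are short adaptations of these arguments.

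For negative results, Özaydin (1987), Blagojević and Ziegler (2014), and Avvakumov et al. (2023) construct equivariant maps without zeros when $m$ is not a prime power. These maps show that the usual existence proof fails, but they are not obtained by integrating against measures and so supply no population. Mabillard and Wagner (2016) bridge the analogous gap for Tverberg-type problems. Recently, Soberón (2026) and Frick (2026) constructed explicit measures that defeat the parameter count for partitions by hyperplanes.

We know of no earlier work that studies this threshold for GLMs, or that converts equivariant maps into measures for the multinomial logit model.

## 3. Problem Formulation

### 3.1 Notation and Problem Definition

There are $K\ge2$ groups and a finite set $\mathcal Y$ of at least two outcome values. As in Do et al. (2022), continuous and count outcomes are discretized for this purpose. A *population* is a family of distributions $P^{ky}$ on $\mathbb R^p$, where $\mathbf X^{ky}\sim P^{ky}$ is the predictor vector in group $k$ given outcome $y$. The intercept is not counted in $p$. For unbounded inverse links we consider only distributions with bounded support.

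For scalar outcomes, a *model* is a pair $z=(\alpha,\beta)\in\mathbb R\times\mathbb R^p$ with prediction
$$\mu_z(x)=\mu(\alpha+\langle\beta,x\rangle).$$
The inverse link $\mu:\mathbb R\to\mathbb R$ is assumed real-analytic and strictly increasing. The model is *non-degenerate* if $\beta\neq0$.

For multiclass outcomes, put $m=|\mathcal Y|$, $d=m-1$, and
$$W=\Big\{w\in\mathbb R^m:\sum_iw_i=0\Big\}.$$
A model is a pair $z=(\alpha,B)$, where $\alpha\in W$ and $B$ is an $m\times p$ matrix with columns in $W$. Its prediction is
$$\mu_z(x)=\mu(\alpha+Bx),\qquad \mu_i(\theta)=\frac{e^{\theta_i}}{\sum_je^{\theta_j}}.$$
The model is *non-degenerate* if the rows $\beta_1,\dots,\beta_m$ of $B$ are distinct. Equivalently, no two classes have constant log-odds. It has *full rank* if $\operatorname{rank}B=d$.

### 3.2 Fairness without Shrinkage

**Definition 3.1** (Equalized Expected Outcomes; Do et al., 2022). A model $z$ is *fair* for a population if, for every $y$, the mean $\mathbb E[\mu_z(\mathbf X^{ky})]$ does not depend on $k$.

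**Definition 3.2** (Universal Sets). A compact set $\mathcal C$ of non-degenerate models is *universal* if it contains a fair model for every population. We write $p^*$ for the least $p$ admitting a universal set, and $p^*=\infty$ if there is none.

The set $\mathcal C$ is fixed before the population is seen. Otherwise an arbitrarily small perturbation of a constant model would count as a success. Thus $p<p^*$ means that, for every $R$, some population has no fair model with $\|z\|\le R$ and all $\|\beta_i-\beta_j\|\ge1/R$ (in the scalar case, $\|\beta\|\ge1/R$). Universal sets exist for all $p\ge p^*$, since extra predictors can be ignored.

A *contrast* is a finite signed measure $\nu$ on $\mathbb R^p$ with total mass zero. Its *disparity map* is
$$F_\nu(z)=\int\mu_z(x)\,d\nu(x).$$
A population has $r=|\mathcal Y|(K-1)$ contrasts $P^{ky}-P^{1y}$, $k\ge2$. Its fair models are the common zeros of their disparity maps.

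**Lemma 3.3.** *Any $r$ compactly supported contrasts are, up to a common positive factor, the contrasts of a population. Moreover, $p^*\ge r+1$.*

### 3.3 Scalar Outcomes

**Theorem 3.4.** *Suppose that for some $\alpha_0$,*
$$\mu(\alpha_0+t)+\mu(\alpha_0-t)=2\mu(\alpha_0)\quad\text{for all }t.\tag{1}$$
*Then $p^*=r+1$, and $\{\alpha=\alpha_0,\ \|\beta\|=s\}$ is universal for all $s>0$ and $p\ge r+1$. If no $\alpha_0$ satisfies (1), then $p^*=\infty$.*

Do et al. also propose equalizing expected log-likelihoods. For that criterion the question has a simple negative answer in the normal, Bernoulli, Poisson and multinomial families. Take $\mathbf X^{1y}=0$ and let $\mathbf X^{2y}$ be uniform on the unit sphere. The canonical log-likelihood is strictly concave in the linear component, so Jensen's inequality excludes every non-constant model.

### 3.4 Multiclass Outcomes

Let $q$ be the largest prime power dividing $m$.

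**Proposition 3.5.** *Let $n\ge1$, $p\ge\frac mq n+1$ and $s>0$. The disparity maps of any $n$ contrasts on $\mathbb R^p$ have a common zero with*
$$\alpha=0,\qquad s\le\|\beta_i-\beta_j\|\le(m-1)s\quad(i\ne j).\tag{2}$$

The factor $m/q$ equals one exactly for prime powers. Our main result is that, for every other $m$, it cannot be replaced by one.

**Theorem 3.6.** *If $m$ is a prime power, then $p^*=r+1$. Otherwise,*
$$\frac{m-1}{m-2}\,(r-3)\ \le\ p^*\ \le\ \frac mq\,r+1.\tag{3}$$
*In particular, for $K\ge5$ we have $p^*=r+1$ if and only if $m$ is a prime power.*

The lower bound does not rely on a misspecified model or on large differences between groups.

**Corollary 3.7.** *Let $m$ not be a prime power, let $p<\frac{m-1}{m-2}(r-3)$, and let $\mathcal C$ be a compact set of non-degenerate models. Fix $\varepsilon>0$ and any law of $(\mathbf X,Y)$ with positive continuous class-conditional densities. There is a sensitive attribute $A$ satisfying*
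$$|\mathbb P(A=k\mid\mathbf X,Y)-1/K|\le\varepsilon\quad\text{for all }k,$$
*for which no model in $\mathcal C$ is fair.*

## 4. From Equivariant Maps to Populations

Throughout this section $m\ge3$. The symmetric group $\mathfrak S_m$ acts on models and on $W$ by relabeling classes. Every disparity map takes values in $W$ and is *equivariant*, meaning that $F_\nu(\sigma z)=\sigma F_\nu(z)$. We show that this symmetry is the only source of universality when
$$(m-2)\,p<(m-1)(r-3).\tag{4}$$

The difficulty is that disparity maps are very special. Such a map has $d(p+1)$ arguments but is determined by a measure in $p$ variables. We therefore approximate equivariant maps by disparity maps only on small sets of models.

Write $E_z=B^{\mathsf T}W\subset\mathbb R^p$ for the row space of $z$. The value $F_\nu(z)$ depends only on the Fourier transform of $\nu$ on $E_z$, which suggests the following notion of smallness.

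**Definition 4.1.** An $\mathfrak S_m$-invariant set $Z$ of full-rank models is *separated* if, for every $z=(\alpha,B)\in Z$, the set
$$T_z=\{\xi\in W:\ B^{\mathsf T}\xi\in E_{z'}\text{ for some }z'\in Z\setminus\mathfrak S_mz\}$$
has Lebesgue measure zero in $W$.

**Lemma 4.2.** *Let $z_1,\dots,z_N$ be either a single non-degenerate model or full-rank models in distinct orbits. If $h_1,\dots,h_N\in W$ and $\sum_l\langle h_l,\mu_{z_l}(x)\rangle$ is constant on a ball, then all $h_l=0$.*

This lemma lets us put the zeros of all but one of the constraints in general position.

**Proposition 4.3.** *Assume (4). Let $\Psi_1,\dots,\Psi_{r-1}$ be equivariant $C^1$ maps from the space of models to $W$. There are compactly supported contrasts $\eta_j$, of arbitrarily small total variation, such that the non-degenerate common zeros of the maps $\Psi_j+F_{\eta_j}$ form a separated set.*

On such a set, the remaining constraint can be prescribed almost freely.

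**Proposition 4.4.** *If $Z$ is compact and separated, every continuous equivariant map $Z\to W$ is a uniform limit of disparity maps of finitely supported contrasts.*

We can now replace the components of an equivariant map one at a time, each on the zero set of the others. This scheme is the removal of singularities of Gromov and Eliashberg (1971).

**Theorem 4.5.** *Assume (4). A compact invariant set $\mathcal C$ of non-degenerate models is universal if and only if every continuous equivariant map $\mathcal C\to W^r$ has a zero.*

Invariance is no restriction, since a set is universal exactly when the union of its relabelings is. Some bound on $p$ is necessary. For $m=6$ and $p\ge2r+1$, the set (2) is universal although it admits an equivariant map without zeros (Appendix A.5).

## 5. Examples

Table 2 evaluates Theorem 3.6 and Lemma 3.3.

**Table 2.** The value of $p^*$, or an interval containing it.

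| Groups | $m=5$ | $m=6$ | $m=7$ | $m=8$ | $m=9$ | $m=10$ |
|---|---|---|---|---|---|---|
| $K=2$ | 6 | 7–13 | 8 | 9 | 10 | 11–21 |
| $K=5$ | 21 | 27–49 | 29 | 33 | 37 | 42–81 |
| $K=11$ | 51 | 72–121 | 71 | 81 | 91 | 110–201 |

The threshold is not monotone in the number of classes. Six classes need at least $7.5(K-1)-3.75$ predictors, and seven need exactly $7(K-1)+1$. The first number is larger for every $K\ge11$, although the six-class problem has fewer constraints.

The obstruction can be avoided by slightly enlarging the model class. Apply Proposition 3.5 with seven outputs to the $r$ contrasts of a six-class population, and add two of the predicted probabilities together. This gives a fair six-class predictor from $r+1$ predictor variables, with no constant log-odds. It is no longer a multinomial logit model.

## 6. Conclusions

Whether equalized expected outcomes can always be met without shrinkage depends on the symmetry of the model. For scalar outcomes the link must have a center of symmetry. For multiclass outcomes and at least five groups, the parameter count is correct exactly for prime-power numbers of classes.

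These results concern feasibility. They give no efficient algorithm, and they do not quantify the disparity in Corollary 3.7. They also make no claim about accuracy, which cannot be guaranteed for all populations. If $P^{1y}$ does not depend on $y$, then every fair model has the same mean prediction for all outcomes.

When $m$ is not a prime power, we have not determined $p^*$ within the bounds (3), nor whether $p^*>r+1$ for $K\le4$.

## A. Proofs

### A.1 Cited Results

Let $\mathrm{Conf}_m(\mathbb R^p)$ be the space of ordered $m$-tuples of distinct points of $\mathbb R^p$. We use the Borsuk–Ulam theorem and the following three results.

**(T1)** If $m$ is a prime power and $n\ge1$, every continuous equivariant map $\mathrm{Conf}_m(\mathbb R^{n+1})\to W^n$ has a zero. This is due to Fuchs, Vassiliev and Karasev. See Karasev et al. (2014, Theorem 1.10) or Blagojević and Ziegler (2014, Theorem 1.2).

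**(T2)** $\mathrm{Conf}_m(\mathbb R^p)$ retracts equivariantly onto a finite simplicial complex with a free simplicial action of $\mathfrak S_m$ (Blagojević and Ziegler, 2014, Theorem 3.13).

**(T3)** If $m$ is not a prime power, every such complex has a continuous equivariant map to $(\mathbb R^2)^m\setminus\{(v,\dots,v):v\in\mathbb R^2\}$ (Avvakumov et al., 2023). Subtracting the mean gives an equivariant map to $W^2\setminus\{0\}$.

### A.2 Lemma 3.3

Index the contrasts as $\nu_{ky}$, $k\ge2$, and put $\nu_{1y}=0$. Let $Q=\delta_0+\sum_{k,y}|\nu_{ky}|$ and
$$P^{ky}=\frac{Q+\nu_{ky}}{Q(\mathbb R^p)}.$$
These are probability measures with the required differences.

If $p\le r$, include the contrasts $\delta_{e_j}-\delta_0$ for $j\le p$. The inverse link is injective (on $W$, in the multiclass case), so all slopes of a fair model vanish. Hence $p^*\ge r+1$. ∎

### A.3 Theorem 3.4

Assume (1). Since contrasts have mass zero, the continuous map $\beta\mapsto(F_{\nu_j}(\alpha_0,\beta))_{j\le r}$ is odd. For $p\ge r+1$, the Borsuk–Ulam theorem gives a zero on every sphere $\|\beta\|=s$. Lemma 3.3 gives the matching lower bound.

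Now assume that (1) fails for every $\alpha_0$. Fix $p$ and a compact set $\mathcal C$ of non-degenerate models. Let $U$ be uniform on the unit sphere of $\mathbb R^p$, and let $\nu_t$ be the law of $tU$ minus $\delta_0$. By rotation invariance,
$$F_{\nu_t}(\alpha,\beta)=\mathbb E\,\mu(\alpha+t\|\beta\|U_1)-\mu(\alpha).$$

The function $\mu$ is analytic and not affine. So only finitely many intercepts occurring in $\mathcal C$ satisfy $\mu''(\alpha)=0$. At each of them some derivative of positive even order is nonzero, since otherwise (1) would hold there by analyticity. The odd moments of $U_1$ vanish and its even moments are positive. Taylor's formula therefore gives a small $t>0$ such that $F_{\nu_t}$ is nonzero at all models in $\mathcal C$ with these intercepts.

It follows that $\|\beta\|^2|\mu''(\alpha)|$ is bounded away from zero on the compact set $Z=\{z\in\mathcal C:F_{\nu_t}(z)=0\}$. As $t'\to0$,
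$$t'^{-2}F_{\nu_{t'}}(\alpha,\beta)\longrightarrow\frac{\|\beta\|^2\mu''(\alpha)}{2p}$$
uniformly on $\mathcal C$. Hence $F_{\nu_{t'}}$ has no zero on $Z$ for small $t'>0$. Since $r\ge2$, Lemma 3.3 gives a population whose contrasts include positive multiples of $\nu_t$ and $\nu_{t'}$. It has no fair model in $\mathcal C$. ∎

### A.4 Proposition 3.5

First let $m$ be a prime power. By restricting the slopes to a subspace, we may take $p=n+1$. Write $\operatorname{sgn}v=v/\|v\|$. For $u\in\mathrm{Conf}_m(\mathbb R^p)$, let $B(u)$ have as its rows the scaled spatial ranks
$$\beta_i(u)=\frac s2\sum_{l\ne i}\operatorname{sgn}(u_i-u_l).$$
These rows sum to zero and satisfy $\|\beta_i-\beta_j\|\le(m-1)s$. The Cauchy–Schwarz inequality gives $\langle\operatorname{sgn}v-\operatorname{sgn}v',v-v'\rangle\ge0$. Applying it with $v=u_i-u_l$ and $v'=u_j-u_l$ for each $l\ne i,j$ yields
$$\langle\beta_i-\beta_j,\operatorname{sgn}(u_i-u_j)\rangle\ge s.$$
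Thus $(0,B(u))$ satisfies (2). The map $u\mapsto(F_{\nu_j}(0,B(u)))_{j\le n}$ is continuous and equivariant, so it has a zero by (T1).

Now let $m=m'q$ with $m'>1$, and use induction on $m$. There is a common zero with $m'$ classes and zero intercept, whose rows $u_i$ have mutual distances in $[s,(m'-1)s]$. Call its class probabilities $\mu_i'(x)$.

The $m'n$ measures $\mu_i'(x)\,d\nu_j(x)$ have mass zero, and $p\ge m'n+1$. Apply the prime power case to them, with $q$ classes and scale $m's$. This gives rows $v_l$ and class probabilities $\mu_l''$ with
$$\int\mu_i'\mu_l''\,d\nu_j=0\quad\text{for all }i,l,j.$$
The model with zero intercept and rows $u_i+v_l$ has class probabilities $\mu_i'\mu_l''$, so it is a common zero.

Two of its rows with the same $l$ are at distance at least $s$. Two rows with different $l$ are at distance at least $m's-(m'-1)s=s$. All distances are at most $(q-1)m's+(m'-1)s=(m-1)s$. ∎

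### A.5 Theorem 3.6

Lemma 3.3 and Proposition 3.5 give the prime power case and the upper bound. The lower bound uses Theorem 4.5, which is proved in A.7–A.10.

Let $m$ not be a prime power, and assume (4). Send a non-degenerate model to its tuple of rows and compose with the maps in (T2) and (T3). This gives a continuous equivariant map to $W^2\setminus\{0\}\subset W^r\setminus\{0\}$. By Theorem 4.5, no compact invariant set of non-degenerate models is universal. Every compact set of such models lies in an invariant one, so $p<p^*$. This proves (3).

Finally, $\frac{m-1}{m-2}(r-3)>r+1$ is equivalent to $r>4m-5$. This holds for $K\ge5$, since $r=m(K-1)$. ∎

### A.6 Corollary 3.7

The proof of Theorem 3.6, through A.10, provides compactly supported contrasts $\nu_{ky}$, $k\ge2$, with no common zero in $\mathcal C$. The functions $\mu_z$, $z\in\mathcal C$, are uniformly Lipschitz. So this property persists after convolving the contrasts with a sufficiently narrow smooth bump.

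Let $f_{ky}$ be the resulting compactly supported densities. Put $f_{1y}=0$ and $\bar f_y=K^{-1}\sum_kf_{ky}$. If $g_y$ is the density of $\mathbf X$ given $Y=y$, define
$$\mathbb P(A=k\mid\mathbf X=x,Y=y)=\frac1K\left(1+\delta\,\frac{f_{ky}(x)-\bar f_y(x)}{g_y(x)}\right).$$
For small $\delta>0$ these are probabilities within $\varepsilon$ of $1/K$. The density of $\mathbf X^{ky}$ is $g_y+\delta(f_{ky}-\bar f_y)$. The contrasts therefore have densities $\delta f_{ky}$, and no model in $\mathcal C$ is fair. ∎

### A.7 Lemma 4.2

By analyticity, the sum is constant on $\mathbb R^p$. Write $\langle h_l,\mu_{z_l}\rangle=H_l/S_l$, where
$$S_l(x)=\sum_ie^{\alpha_{li}+\langle\beta_{li},x\rangle},\qquad H_l(x)=\sum_ih_{li}\,e^{\alpha_{li}+\langle\beta_{li},x\rangle}.$$
The functions $e^{\langle\gamma,x\rangle}$ with distinct $\gamma$ are linearly independent. So if $H_l$ is a constant multiple of $S_l$, then $h_l\in W$ has equal coordinates and is zero. This settles the case of a single model.

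For the second case we treat exponential sums as polynomials, as in Ritt (1927). The rows $\beta_{li}$ generate a free abelian group $\Lambda$ of finite rank. The complex span $\mathcal R$ of $\{e^{\langle\gamma,x\rangle}:\gamma\in\Lambda\}$ is a Laurent polynomial ring. It has unique factorization, and its units are the nonzero multiples of single exponentials.

*Each $S_l$ is irreducible.* By full rank, the vectors $\gamma_i=\beta_{li}-\beta_{lm}$, $i\le d$, are linearly independent. Extend them to a $\mathbb Q$-basis $(\gamma_i)$ of $\mathbb Q\Lambda$, and choose $n$ with $\Lambda\subset\bigoplus_i\mathbb Z\gamma_i/n$. Then $\mathcal R$ lies in the Laurent ring in the variables $t_i=e^{\langle\gamma_i,x\rangle/n}$. In that ring,
$$S_l=u\Big(1+\sum_{i\le d}c_it_i^n\Big),\qquad H_l=u\Big(h_{lm}+\sum_{i\le d}h_{li}c_it_i^n\Big),\tag{5}$$
where $u$ is a unit and all $c_i>0$.

Since $d\ge2$, the polynomial $1+\sum_{2\le i\le d}c_it_i^n$ is non-constant. It is squarefree, because a repeated factor would divide its $t_2$-derivative, which is a monomial. Eisenstein's criterion in $t_1$ shows that $1+\sum_{i\le d}c_it_i^n$ is irreducible. So $S_l$ is irreducible in the larger Laurent ring, and hence in $\mathcal R$.

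*No two $S_l$ differ by a unit.* Otherwise two of the models would agree after a relabeling, a common shift of all rows, and a common shift of all intercepts. Rows and intercepts sum to zero, so both shifts vanish. The models would then lie in one orbit.

Clearing denominators in $\sum_lH_l/S_l=\text{const}$ now shows that $S_l$ divides $H_l$. The first polynomial in (5) is prime and divides no monomial, so it divides the second as a polynomial. By degrees, the quotient is constant. Hence $h_l=0$. ∎

### A.8 Proposition 4.3

Put $n=r-1$ and $D=d(p+1-n)$. The space of models has dimension $dn+D$, and (4) is equivalent to
$$D<p-d.\tag{6}$$

Fix $\varepsilon>0$ and a dense sequence $(x_a)_{a\ge1}$ in the unit ball. Let
$$\eta_j=\sum_at_{ja}(\delta_{x_a}-\delta_0),$$
where the $t_{ja}$ are independent and uniform on $[-\varepsilon2^{-a-1},\varepsilon2^{-a-1}]$. Each $\eta_j$ has total variation at most $\varepsilon$. The maps $\Psi_j+F_{\eta_j}$ are $C^1$ in $z$ and jointly continuous in $(t,z)$.

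Let $Z$ be their set of non-degenerate common zeros, which is invariant. We show that $Z$ is almost surely separated. All exceptional sets below are projections of $\sigma$-compact sets, so they are measurable.

**Step 0: a dimension count.** Let a manifold $M$ smoothly parametrize $N$-tuples $(z_1(u),\dots,z_N(u))$ of the kind allowed in Lemma 4.2. We claim that if $\dim M<Ndn$, then almost surely none of these tuples lies in $Z^N$.

Fix $u_0\in M$. By Lemma 4.2, the vectors
$$\big(\mu_{z_l(u)}(x_a)-\mu_{z_l(u)}(0)\big)_{l\le N},\qquad a\ge1,$$
span $W^N$ at $u=u_0$. Choose a set $J$ of $Nd$ indices giving a basis for all $u$ near $u_0$. Condition on the $t_{ja}$ with $a\notin J$. The conditions $z_l(u)\in Z$ determine the other $Ndn$ coefficients as a $C^1$ function of $u$. The image of this function is Lebesgue null, because $\dim M<Ndn$. A countable cover of $M$ proves the claim.

**Step 1: all models in $Z$ have full rank.** The non-degenerate models of a given rank $k\le\min(d-1,p)$ form a manifold of codimension
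$$(d-k)(p-k)\ge p-d+1>D.$$
Its dimension is less than $dn$, so Step 0 applies with $N=1$. If $p<d$, this shows that $Z$ is almost surely empty. Assume from now on that $p\ge d$.

**Step 2: distinct orbits in $Z$ have distinct row spaces.** Full-rank pairs with equal row spaces have the form $(\alpha,B),(\alpha',GB)$ with $G\in GL(W)$. Those in distinct orbits form a manifold of dimension
$$(dn+D)+d^2+d=2(dn+D)-d(p-d).$$
By (6), $2D<2(p-d)\le d(p-d)$. So Step 0 applies with $N=2$.

**Step 3: many simultaneous overlaps are rare.** Fix nonzero $\xi_1,\dots,\xi_p\in W$. Let $M$ consist of full-rank models $z_0,\dots,z_p$ in distinct orbits, together with $\zeta_1,\dots,\zeta_p\in W$, such that
$$B_l^{\mathsf T}\zeta_l=B_0^{\mathsf T}\xi_l\qquad(1\le l\le p).$$
Each $\zeta_l$ is nonzero, so $B_l\mapsto B_l^{\mathsf T}\zeta_l$ is onto $\mathbb R^p$. Hence $M$ is a manifold, and by (6),
$$\dim M=(p+1)(dn+D)-p(p-d)\le(p+1)dn-d-1.$$

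Call $(\xi_1,\dots,\xi_p)$ *bad* if some point of $M$ has all its models in $Z$. By Step 0, each fixed tuple is bad with probability zero. By Fubini's theorem, the bad tuples almost surely form a null subset of $W^p$.

**Step 4: conclusion.** Fix coefficients for which the conclusions of Steps 1–3 hold, and let $z\in Z$. Take $dp$ vectors in $T_z$, any $d$ of which are linearly independent. For each of them choose an orbit witnessing its membership in $T_z$.

By Step 2, one orbit can witness at most $d-1$ of the vectors. So $p$ of them have distinct witnesses and form a bad tuple. Thus every element of $T_z^{dp}$ has either a linearly dependent $d$-subtuple or a bad $p$-subtuple. Both conditions define null sets, so $T_z$ is null. ∎

### A.9 Proposition 4.4

We combine the Hahn–Banach theorem with the Fourier transform, as Cybenko (1989) did for sigmoids. Write $\hat f(\xi)=\int f(\theta)e^{\mathrm i\langle\xi,\theta\rangle}d\theta$ and
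$$W^\circ=\{\xi\in W:\xi_1\cdots\xi_m\ne0\}.$$

**Lemma A.1.** *There is a continuous, nowhere zero function $\chi:W^\circ\to\mathbb C$ such that every Schwartz function $f$ on $W$ with $\hat f\in C_c^\infty(W^\circ)$ satisfies*
$$\int_W\mu(\theta)f(\theta)\,d\theta=\int_W\xi\,\chi(\xi)\hat f(\xi)\,d\xi.$$

*Proof.* Regard functions on $W$ as functions on $\mathbb R^m$ that are constant along $(1,\dots,1)$. The function $L(\theta)=\log\sum_je^{\theta_j}-\frac1m\sum_j\theta_j$ satisfies
$$\partial_iL=\mu_i-\tfrac1m,\qquad\partial_1\cdots\partial_mL=(-1)^{m-1}(m-1)!\,\mu_1\cdots\mu_m.$$
Define a Schwartz function $\varphi$ by $\hat\varphi=\hat f/\prod_j(-\mathrm i\xi_j)$, so that $f=\partial_1\cdots\partial_m\varphi$. Since $\int f=\hat f(0)=0$, integration by parts gives
$$\int_W\mu_if=(m-1)!\int_W\mu_1\cdots\mu_m\,\partial_i\varphi.\tag{7}$$

The Jacobian of the diffeomorphism $\mu$ from $W$ to the open simplex is a constant times $\mu_1\cdots\mu_m$. Also $e^{-\mathrm i\langle\xi,\theta\rangle}=\prod_j\mu_j^{-\mathrm i\xi_j}$ for $\xi\in W$. Dirichlet's integral therefore gives
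$$\int_W\mu_1\cdots\mu_m\,e^{-\mathrm i\langle\xi,\theta\rangle}\,d\theta=c\prod_j\Gamma(1-\mathrm i\xi_j),\qquad c>0.$$
This is the classical transform of the multivariate logistic law (Malik and Abraham, 1973). Substituting the inversion formula for $\partial_i\varphi$ into (7) proves the identity, with
$$\chi(\xi)=c'\prod_j\frac{\Gamma(1-\mathrm i\xi_j)}{\xi_j},\qquad c'\ne0.$$
The Gamma function has no zeros, so neither does $\chi$. ∎

*Proof of Proposition 4.4.* We may assume $Z\ne\emptyset$. Let $\mathcal L$ be a bounded linear functional on the continuous equivariant maps $Z\to W$ that annihilates every $F_{\delta_x-\delta_0}$. It suffices to prove $\mathcal L=0$.

Let $Z_0\subset Z$ consist of the models whose rows are in increasing lexicographic order. This Borel set meets each orbit exactly once. By the Hahn–Banach and Riesz theorems and equivariance,
$$\mathcal L\Phi=\int_{Z_0}\langle h(z),\Phi(z)\rangle\,d\rho(z)$$
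for a finite positive measure $\rho$ and a bounded Borel map $h:Z_0\to W$. Our assumption says that
$$x\longmapsto\int_{Z_0}\langle h(z),\mu_z(x)\rangle\,d\rho(z)\quad\text{is constant.}\tag{8}$$

Define $\pi:Z\times W\to\mathbb R^p$ by $\pi(z,\xi)=B^{\mathsf T}\xi$. This map is proper, because $Z$ is a compact set of full-rank models. Hence
$$\Omega=\mathbb R^p\setminus\pi\big(Z\times(W\setminus W^\circ)\big)$$
is open, and $0\notin\Omega$.

Let $\psi\in C_c^\infty(\Omega)$, and let $f$ be the Schwartz function on $\mathbb R^p$ with $\hat f=\psi$. For $z\in Z$, the image of $f\,dx$ under $x\mapsto\alpha+Bx$ has Fourier transform $e^{\mathrm i\langle\xi,\alpha\rangle}\psi(B^{\mathsf T}\xi)$. This belongs to $C_c^\infty(W^\circ)$, so the image has a Schwartz density to which Lemma A.1 applies. Integrating (8) against $f$, and using $\int f=\psi(0)=0$, we obtain
$$\int_{Z_0\times W^\circ}\psi\circ\pi\;d\tau=0,\qquad d\tau=\langle h(z),\xi\rangle\,\chi(\xi)\,e^{\mathrm i\langle\xi,\alpha\rangle}\,d\rho(z)\,d\xi.$$

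The preimage under $\pi$ of a compact subset of $\Omega$ is compact in $Z\times W^\circ$, so $|\tau|$ is finite on it. Thus the image of $\tau$ is a locally finite measure on $\Omega$. It annihilates all test functions, so it is zero.

Now let
$$\mathcal U=\{(z,\xi)\in Z_0\times W^\circ:\xi\notin T_z\}.$$
This set is Borel, because the condition $\xi\in T_z$ defines a $\sigma$-compact subset of $Z\times W$. It has full measure for $d\rho\,d\xi$, because $Z$ is separated.

For $(z,\xi)\in\mathcal U$, the fiber of $\pi$ through $(z,\xi)$ is exactly $\{(\sigma z,\sigma\xi):\sigma\in\mathfrak S_m\}$. This fiber lies in $Z\times W^\circ$ and meets $Z_0\times W$ only at $(z,\xi)$. So every compact $Q\subset\mathcal U$ satisfies
$$\pi(Q)\subset\Omega,\qquad Q=\pi^{-1}(\pi(Q))\cap(Z_0\times W).$$
Therefore $\tau(Q)=0$. By inner regularity, the density of $\tau$ vanishes almost everywhere. Since $\chi$ has no zeros, $\langle h(z),\xi\rangle=0$ for almost all $(z,\xi)$. Hence $h=0$ almost everywhere, and $\mathcal L=0$. ∎

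### A.10 Theorem 4.5

If every continuous equivariant map $\mathcal C\to W^r$ has a zero, then the $r$ disparity maps of any population have a common zero. So $\mathcal C$ is universal.

Conversely, let $\Psi=(\Psi_1,\dots,\Psi_r)$ be continuous and equivariant with no zero on $\mathcal C$. Approximate it by a polynomial map and average over $\mathfrak S_m$. We may thus assume that $\Psi$ is $C^1$ and equivariant on the whole space of models.

For $j=1,\dots,r$ in turn, make the following two changes.

1. Add to each $\Psi_l$, $l\ne j$, a disparity map given by Proposition 4.3. Since $\|F_\eta\|$ is at most the total variation of $\eta$, these additions can be so small that $\Psi$ still has no zero on $\mathcal C$. The set
$$Z=\{z\in\mathcal C:\Psi_l(z)=0\text{ for all }l\ne j\}$$
is compact. It is separated, being an invariant subset of a separated set. The map $\Psi_j$ has no zero on it.

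2. By Proposition 4.4, choose a finitely supported contrast $\nu$ such that $F_\nu$ is close enough to $\Psi_j$ on $Z$ to have no zero there. Replace $\Psi_j$ by $F_\nu$.

After each round, $\Psi$ is again $C^1$ and equivariant. It has no zero on $\mathcal C$, since its $j$th component is nonzero on $Z$ and some other component is nonzero on $\mathcal C\setminus Z$. A component that is already a disparity map remains one, because $F_\nu+F_\eta=F_{\nu+\eta}$.

After $r$ rounds, all components are disparity maps of compactly supported contrasts. Lemma 3.3 turns these contrasts into a population with no fair model in $\mathcal C$. ∎
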